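\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oeta}{\overline{\eta}}
\newcommand{\hoeta}{\hat{\overline{\eta}}}
\newcommand{\oc}{\overline{c}}
\newcommand{\oY}{\overline{Y}}
\newcommand{\onu}{\overline{\nu}}
\newcommand{\oD}{\overline{\mathcal{D}}}
\DeclareMathOperator{\regret}{regret}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{The Optimal Sample Complexity of\\ Fairness Aware Plug-In Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
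Menon and Williamson gave a plug-in rule for attribute-blind classification with an equal opportunity penalty of weight $\lambda$, and Khurana et al.\ bounded its regret. That bound leaves open how many samples the problem needs, and how this number grows with $\lambda$. We prove a regret bound that holds for all trade-off and cost parameters at once, for any feature distribution, with an unknown class prior. For H\"older regression functions under a margin condition, we also prove a matching lower bound. This determines the sample complexity up to a constant factor, jointly in the accuracy, the confidence, $\lambda$, and the smallest class probability. Finally, we determine the extra cost of keeping the sensitive attribute differentially private, and attain it with one private fit for all $\lambda$. The estimators need not know the smoothness or the margin exponent. We do not claim that they are computationally efficient.
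\end{abstract}

\section{Introduction and Related Work}

The Bayes Optimal Classifier (BOC) for a fairness-aware learning (FAL) problem depends on two unknown regression functions: $\eta$ for the label and $\oeta$ for the sensitive attribute. Menon and Williamson \cite{MW} derived this classifier and proposed to plug estimates of the two functions into it. Khurana, Ravichandran, Jain and Edakunni \cite{KRJE} showed that the resulting rule is consistent. Their finite sample result, Theorem~3.5 of \cite{KRJE}, assumes a known class prior and bounds the regret by a multiple of the mass near the decision boundary, plus the mass on which the estimates are poor. It comes with no lower bound. In particular, it does not tell us how much more data is needed when the fairness weight $\lambda$ is increased.

We replace that theorem by \textbf{\emph{a regret bound that holds for every $\lambda$ simultaneously, with no density assumption and an unknown prior}} (Theorem~\ref{thm:regret}). We then \textbf{\emph{prove that no learner can improve on it over H\"older classes}} (Theorem~\ref{thm:main}). Suppose that $\eta$ and $\oeta$ have smoothness $\nu$ and $\onu$ on $[0,1]^d$, that $\eta\ge u\ge0$, and that the margin exponent is $\alpha$. The number of samples that is necessary and sufficient for regret $\rho^{1+\alpha}$ with probability $1-\delta$ is, up to a constant factor,
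\begin{equation}\label{eq:main}
\frac{1}{\rho^{2+\alpha}}\left[V\Big(\frac{V}{\rho}\Big)^{d/\nu}+\lambda^2\Big(\frac{|\lambda|}{\rho}\Big)^{d/\onu}+(1+\lambda^2)\log\frac1\delta\right],
\qquad V=\min\Big\{1+|\lambda|,\frac1u\Big\}.
\end{equation}
The two regression functions enter differently. For large $|\lambda|$, the cost of learning $\oeta$ grows as $|\lambda|^{2+d/\onu}$. The cost of learning $\eta$ grows only as $|\lambda|^{1+d/\nu}$, and stops growing at $|\lambda|\approx1/u$.

The nearest later work is that of Hou and Zhang \cite{HZ}. They impose a hard fairness constraint on attribute-blind classifiers, and obtain rates that are minimax up to logarithms under a strong density assumption. Their analysis bounds the error of the score uniformly, which charges an error in $\eta$ a factor of order $1+|\lambda|$. For the penalised problem, the same accounting would put $(1+|\lambda|)^{2+d/\nu}$ in place of $V^{1+d/\nu}$ in \eqref{eq:main}. Their density assumption gives faster rates in $n$ than are possible here when $\alpha>0$, and we do not treat hard constraints. For classifiers that see the sensitive attribute, consistency is proved in \cite{Chzhen} and minimax rates in \cite{ZCD}. Song et al.\ \cite{Song} study the same objective as we do, and prove calibration inequalities for surrogate losses. At $\lambda=0$, the exponent in \eqref{eq:main} is the one found by Audibert and Tsybakov \cite{AT} under their mild density assumption, and we claim no novelty for that case. To our knowledge, the joint dependence on $\lambda$, $u$ and the two smoothness levels is new.

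One may also need to protect the sensitive attribute by Differential Privacy (DP) \cite{DMNS,Jag}. The private regret bound in \cite{KRJE} is for parametric models of $\oeta$. Xue and Yu \cite{XY} give nonparametric upper bounds for private, attribute-aware fair classification, and Zhao et al.\ \cite{Zhao} give minimax rates for classification with private labels. Both assume a density bounded from below. We \textbf{\emph{determine the private sample complexity of the attribute-blind problem, and attain it with a single release that serves all $\lambda$}} (Theorem~\ref{thm:dp}).

\section{Background and Notation}

The main text treats Equality of Opportunity (EO) when the sensitive attribute is not available at test time. Demographic Parity is treated in Section~\ref{sec:dpar} of the supplement, and all proofs are given in full in the supplement.

We observe $n$ independent copies of $(X,Y,\oY)\sim\PP$. The feature $X$ lies in a measurable space $\chi$, and the label $Y$ and sensitive attribute $\oY$ lie in $\{-1,1\}$. Put
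\[
\pi=\PP(Y=1)>0,\qquad \eta(x)=\PP(Y=1\mid X=x),\qquad \oeta(x)=\PP(\oY=1\mid X=x,Y=1).
\]
Let $\mathcal D$ be the law of $(X,Y)$, and $\oD$ the law of $(X,\oY)$ given $Y=1$. The learner knows a number $u\in[0,1]$ with $\eta\ge u$; the choice $u=0$ is always allowed. We write $\EE_X$ for integration over a fresh $X$. A positive number divided by $0$ is $\infty$, and $\sign(0)=-1$.

\begin{definition}
For $c\in(0,1)$, the cost-sensitive risk of $f:\chi\to\{-1,1\}$ is
\[
CS(f;\mathcal D,c)=c\,\PP(f(X)=1,Y=-1)+(1-c)\,\PP(f(X)=-1,Y=1).
\]
The risk $CS(f;\oD,\oc)$ is defined in the same way under $\oD$, with $\oY$ as the label.
\end{definition}

EO asks that the true positive rates of the two groups agree. As shown in \cite{MW}, approximate versions of this requirement lead to the following objective.

\begin{problem}[Cost-sensitive FAL]
Given $\lambda\in\RR$ and $c,\oc\in(0,1)$, minimise
$R_{FA}(f)=CS(f;\mathcal D,c)-\lambda\,CS(f;\oD,\oc)$. The regret of $f$ is $\regret(f)=R_{FA}(f)-\inf R_{FA}$.
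\end{problem}

\begin{theorem}[BOC for FAL, \cite{MW}]\label{thm:boc}
Let $\theta=\lambda/\pi$ and $s^*=\{1-\theta(\oeta-\oc)\}\eta-c$. Then $f^*=\sign\circ s^*$ minimises $R_{FA}$, and
\begin{equation}\label{eq:identity}
\regret(f)=\EE_X\big[|s^*|\,\one\{f\ne f^*\}\big].
\end{equation}
\end{theorem}

\begin{center}
\fbox{\parbox{0.93\linewidth}{
\textbf{Algorithm 1} (plug-in rule of \cite{MW})\\[2pt]
\textbf{Estimate:} $\pi$ by the fraction $\hat\pi$ of positive labels. If $\hat\pi=0$, return $\hat f\equiv-1$.\\
\textbf{Estimate:} $\eta$ and $\oeta$ by class probability estimators (CPEs) $\hat\eta:\chi\to[u,1]$, $\hoeta:\chi\to[0,1]$.\\
\textbf{Compute:} $\hat\theta=\lambda/\hat\pi$ and $\hat s=\{1-\hat\theta(\hoeta-\oc)\}\hat\eta-c$.\\
\textbf{Return:} $\hat f=\sign\circ\hat s$.}}
\end{center}

\section{Theory}

We first find out how errors in the CPEs affect the decisions of Algorithm~1. We then build CPEs that control exactly those errors, and show that the result is optimal. Throughout,
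\[
W=\min\{1+|\theta|,\,1/u\},\qquad \Phi(y)=y\,\PP(0<|s^*(X)|\le y)\le y .
\]

\subsection{Asymptotic Analysis}

The slope of the score in $\eta$ can be as large as $1+|\theta|$. On the decision boundary, however, it equals $c/\eta$. Only this second slope matters for the regret.

\begin{lemma}\label{lem:point}
Let $\hat\pi>0$ and $\Gamma=\min\{1+|\hat\theta|,\,c/\hat\eta\}$. At every point where $\hat f\ne f^*$,
\[
|s^*|\le \Gamma\,|\hat\eta-\eta|+|\hat\theta|\,\eta\,|\hoeta-\oeta|+|\hat\theta-\theta|\,\eta .
\]
\end{lemma}

A routine consequence is that Theorem~3.2 of \cite{KRJE} holds without its continuity and density assumptions.

\begin{theorem}\label{thm:cons}
Suppose that $\EE_X|\hat\eta-\eta|\to0$ and $\EE_X[\eta|\hoeta-\oeta|]\to0$ in probability. Then $\regret(\hat f)\to0$ in probability, uniformly over $c,\oc\in(0,1)$ and over $\lambda$ in any bounded set.
\end{theorem}

\noindent\emph{Remark.} The lemma also sharpens the analysis of uniformly accurate CPEs, such as local polynomials under a strong density assumption. If $\|\hat\eta-\eta\|_\infty\le\epsilon$, $\|\hoeta-\oeta\|_\infty\le\overline\epsilon$ and $\hat\pi\ge\pi/2$, then
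\begin{equation}\label{eq:sup}
\regret(\hat f)\le\Phi\big(2W\epsilon+2|\theta|\overline\epsilon+|\hat\theta-\theta|\big).
\end{equation}
Assumption~3 of \cite{KRJE} bounds $\eta$ away from zero. Under it, the coefficient of $\epsilon$ stays bounded as $|\lambda|\to\infty$.

\subsection{Non-Asymptotic Analysis}

Lemma~\ref{lem:point} calls for an estimate of $\eta$ with small \emph{relative} error, down to an absolute tolerance that depends on $\lambda$. We measure the difficulty of this task by a description length, in the spirit of \cite{BC}.

\begin{definition}
A dictionary is a nonempty countable family of measurable functions $g:\chi\to[0,1]$ with weights $p(g)>0$ of sum at most $1$. The complexity of $g^*:\chi\to[0,1]$ at scale $\epsilon\in(0,1]$ is
\[
K_{g^*}(\epsilon)=\log\frac2\epsilon+\min\Big\{\log\frac1{p(g)}:\|g-g^*\|_\infty\le\epsilon\Big\},
\]
with $\min\emptyset=\infty$. For $\epsilon\in(1,\infty]$ put $K_{g^*}(\epsilon)=K_{g^*}(1)$.
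\end{definition}

For instance, any class of functions that is totally bounded in $\|\cdot\|_\infty$ supplies a dictionary, made of its nets at dyadic scales. Recall that an estimator is $\epsilon_p$-DP if replacing one record changes the probability of any event by a factor of at most $e^{\epsilon_p}$. The next lemma is our main tool.

\begin{lemma}\label{lem:cpe}
Let $(X_i,I_i,Z_i)_{i\le n}$ be i.i.d.\ records in $\chi\times\{0,1\}^2$. Put $\mu=\PP(X\in\cdot\,,I=1)$ and $g^*(x)=\PP(Z=1\mid X=x,I=1)$. For every dictionary and every $\epsilon_p\in(0,1]$, there is an $\epsilon_p$-DP estimator $\hat g:\chi\to[0,1]$ with the following property. For every law of the records and every $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $0<\epsilon\le r\le1$,
\[
\int\big(|\hat g-g^*|-rg^*-\epsilon\big)_+\,d\mu\le\frac Cn\Big(\frac1r+\frac1{\epsilon_p}\Big)\Big(K_{g^*}(\epsilon/32)+\log\frac1\delta\Big).
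\]
Here $C$ is an absolute constant.
\end{lemma}

The absolute tolerance $\epsilon$ enters only through $K_{g^*}$, and not through the factor in front. This is what saves a power of $\lambda$ in \eqref{eq:main}. The underlying reason, that rare labels have small variance, is familiar from imbalanced classification \cite{APS}.

We obtain $\hat\eta$ by applying the lemma with $I=1$ and $Z=\one\{Y=1\}$, and taking the maximum with $u$. We obtain $\hoeta$ by applying it with $I=\one\{Y=1\}$ and $Z=\one\{\oY=1\}$. In this section both applications use $\epsilon_p=1$. Neither CPE depends on $\lambda$, $c$ or $\oc$.

\begin{theorem}\label{thm:regret}
Let $\delta\in(0,1)$, $\ell=\log(4/\delta)$ and $n\pi\ge12\ell$. Run Algorithm~1 with these CPEs. With probability at least $1-\delta$, simultaneously for all $\lambda\in\RR$, $c,\oc\in(0,1)$ and $r\in(0,\frac12]$,
\begin{equation}\label{eq:regret}
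\regret(\hat f)\le\Phi(22r)+\frac{C}{nr}\left[W\Big(K_\eta\Big(\frac{r}{32W}\Big)+\ell\Big)+\theta^2\Big(K_{\oeta}\Big(\frac{r}{32|\theta|}\Big)+\ell\Big)\right],
\end{equation}
where $C$ is an absolute constant.
\end{theorem}

Since the bound is simultaneous, the trade-off and cost parameters may be chosen after looking at the data.

We now show that the bound is sharp. For $\nu>0$ let $k=\lceil\nu\rceil-1$. The H\"older class $\Sigma(\nu,L)$ consists of the functions $g:[0,1]^d\to[0,1]$ whose partial derivatives of orders $1,\dots,k$ are bounded by $L$, and whose partial derivatives of order $k$ satisfy $|\partial g(x)-\partial g(x')|\le L\|x-x'\|_\infty^{\nu-k}$. Let $\mathcal P(\lambda,u)$ be the set of laws on $[0,1]^d\times\{-1,1\}^2$ that satisfy the following assumptions.

\medskip
\noindent\textbf{Assumption H1} \ $\eta\in\Sigma(\nu,L)$ and $\oeta\in\Sigma(\onu,L)$.

\smallskip
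\noindent\textbf{Assumption H2} \ $\PP(0<|s^*(X)|\le y)\le C_0y^\alpha$ for $0<y\le c/4$.

\smallskip
\noindent\textbf{Assumption H3} \ $\eta\ge u$ and $\pi\ge\pi_0$.

\medskip
\noindent\emph{Remark.} H2 is the usual margin condition \cite{AT}, and is void if $\alpha=0$ and $C_0\ge1$. The law of $X$ need not have a density.

\medskip
Let $n^*(t,\delta,\lambda,u)$ be the least $n$ for which some learner, possibly randomised, has regret at most $t$ with probability at least $1-\delta$ under every law in $\mathcal P(\lambda,u)$. This learner may know all the parameters and need not be a plug-in rule.

\begin{theorem}[Main theorem]\label{thm:main}
Fix $d\ge1$, $\nu,\onu,C_0>0$, $\alpha\ge0$, $c,\oc\in(0,1)$, $\pi_0\in(0,c/4]$ and $L\ge L_0$, where $L_0$ is a constant depending only on $d,\nu,\onu$. There is $t_0>0$ such that, for all $t\in(0,t_0]$, $\delta\in(0,\frac18]$, $\lambda\in\RR$ and $u\in[0,c/2]$,
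\[
n^*(t,\delta,\lambda,u)\asymp\frac{1}{\rho^{2+\alpha}}\left[V\Big(\frac{V}{\rho}\Big)^{d/\nu}+\lambda^2\Big(\frac{|\lambda|}{\rho}\Big)^{d/\onu}+(1+\lambda^2)\log\frac1\delta\right],
\]
where $\rho=t^{1/(1+\alpha)}$ and $V=\min\{1+|\lambda|,1/u\}$. The number $t_0$ and the implied constants depend only on the fixed parameters. Algorithm~1 attains the upper bound with CPEs that depend only on the data, $d$ and $u$.
\end{theorem}

\noindent\emph{Proof sketch.} By Lemma~\ref{lem:point}, a relative error $r$ and an absolute error $r/W$ in $\eta$ can only change decisions at points with $|s^*|=O(r)$. The same holds for an error $r/|\theta|$ in $\oeta$. Lemma~\ref{lem:cpe} bounds the part of the error that exceeds these tolerances, which gives \eqref{eq:regret}. One dictionary serves all H\"older classes, which gives the upper bound. For the lower bound, we perturb $\eta$ at a point of the decision boundary where $\eta\asymp1/V$, and we perturb $\oeta$ at a point where $\eta=c$. Section~\ref{sec:C} has the details.

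\medskip
To compare with \cite{KRJE}, fix $\lambda$, $\delta$ and $u>0$, and let $\nu=\onu$ and $\alpha>0$. Their Theorem~3.5 asks for CPEs that are $\epsilon$-accurate outside a set of mass $O(t)$, where a band of width $\epsilon$ around the boundary also has mass $O(t)$. When that band has mass of order $\epsilon^\alpha$, it leads with the CPEs above to $t^{-(2+\alpha+d/\nu)/\alpha}$ samples. The correct order is $t^{-(2+\alpha+d/\nu)/(1+\alpha)}$. Our hard instances can be chosen to satisfy their Assumptions~1 and~3, so those assumptions do not permit a better bound.

To see the effect of $\lambda$, take $d/\nu=4$ and $d/\onu=1$, and fix $t$ and $\delta$. Charging errors in $\eta$ a factor $1+|\lambda|$ gives a sample size of order $|\lambda|^6$ for large $|\lambda|$. The correct order is $|\lambda|^5$ if $u=0$, and $|\lambda|^3$ for fixed $u>0$. The factor $V$ is specific to EO: for Demographic Parity, Theorem~\ref{thm:main} holds with $V=1$.

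\section{Fairness under Differential Privacy}

As in \cite{Jag,KRJE}, a learner is $\epsilon_p$-DP with respect to the sensitive attribute if changing one $\oY_i$ changes the probability of any event by a factor of at most $e^{\epsilon_p}$. Let $n^*_{\rm priv}$ be the analogue of $n^*$ for such learners. The private plug-in rule is the rule of Theorem~\ref{thm:regret}, with $\hoeta$ now computed at privacy level $\epsilon_p$.

\begin{theorem}\label{thm:dp}
Let $\epsilon_p\in(0,1]$.
\begin{enumerate}
\item[(a)] The whole family of private plug-in classifiers, indexed by $(\lambda,c,\oc)$, is jointly $\epsilon_p$-DP with respect to the sensitive attribute. Theorem~\ref{thm:regret} holds for it after adding to \eqref{eq:regret} the term
\[
\frac{C|\theta|}{n\epsilon_p}\Big(K_{\oeta}\Big(\frac r{32|\theta|}\Big)+\ell\Big)\one\{|\theta|>r\}.
\]
\item[(b)] In the setting of Theorem~\ref{thm:main}, there are constants $c',C'>0$ such that $n^*_{\rm priv}\asymp n^*$ if $|\lambda|\le c'\rho$, and
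\begin{equation}\label{eq:dp}
n^*_{\rm priv}\asymp n^*+\frac{|\lambda|}{\epsilon_p\,t}\left[\Big(\frac{|\lambda|}{\rho}\Big)^{d/\onu}+\log\frac1\delta\right]
\end{equation}
if $|\lambda|\ge C'\rho$. The upper bound in \eqref{eq:dp} holds for every $\lambda$. The private plug-in rule attains these upper bounds, and all constants depend only on the fixed parameters.
\end{enumerate}
\end{theorem}

It was observed in \cite{KRJE} that a search over $(\lambda,c,\oc)$ uses no further privacy budget. Theorem~\ref{thm:dp} shows that it need not cost accuracy either. A private learner designed for one $\lambda$, and told the smoothness and the margin exponent, gains at most constant factors in the sample size and the regret.

\section{Conclusion and Future Work}

We have (1) proved a regret bound for the plug-in rule that is uniform in the trade-off and cost parameters, (2) determined the sample complexity of cost-sensitive FAL over H\"older classes up to constants, and (3) done the same when the sensitive attribute is private. Our CPEs sample from a distribution on a countably infinite set, and we do not know how to implement them efficiently. Two further questions are the sharp dependence on $c$ and $\oc$ near $0$ or $1$, and the sharp dependence on $\lambda$ when the feature density is bounded below on the whole cube.

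\begin{thebibliography}{99}\small
\bibitem{ASZ} J.~Acharya, Z.~Sun and H.~Zhang. Differentially private Assouad, Fano, and Le Cam. \emph{ALT}, 2021.
\bibitem{APS} A.~Aghbalou, F.~Portier and A.~Sabourin. Sharp error bounds for imbalanced classification: how many examples in the minority class? arXiv:2310.14826.
\bibitem{AT} J.-Y.~Audibert and A.~B.~Tsybakov. Fast learning rates for plug-in classifiers. \emph{Annals of Statistics} 35, 2007.
\bibitem{BC} A.~R.~Barron and T.~M.~Cover. Minimum complexity density estimation. \emph{IEEE Transactions on Information Theory} 37, 1991.
\bibitem{Chzhen} E.~Chzhen, C.~Denis, M.~Hebiri, L.~Oneto and M.~Pontil. Leveraging labeled and unlabeled data for consistent fair binary classification. \emph{NeurIPS}, 2019.
\bibitem{DFHPRR} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold and A.~Roth. Preserving statistical validity in adaptive data analysis. \emph{STOC}, 2015.
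\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{HKRR} \'U.~H\'ebert-Johnson, M.~Kim, O.~Reingold and G.~Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.
\bibitem{HZ} X.~Hou and L.~Zhang. Finite-sample and distribution-free fair classification: optimal trade-off between excess risk and fairness, and the cost of group-blindness. arXiv:2410.16477.
\bibitem{Jag} M.~Jagielski, M.~Kearns, J.~Mao, A.~Oprea, A.~Roth, S.~Sharifi-Malvajerdi and J.~Ullman. Differentially private fair learning. \emph{ICML}, 2019.
\bibitem{KRJE} D.~Khurana, S.~Ravichandran, S.~Jain and N.~U.~Edakunni. Statistical guarantees for fairness aware plug-in algorithms. arXiv:2107.12783.
\bibitem{KT} A.~N.~Kolmogorov and V.~M.~Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat.\ Nauk} 14, 1959.
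\bibitem{Lep} O.~V.~Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and its Applications} 35, 1990.
\bibitem{MT} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem{MW} A.~K.~Menon and R.~C.~Williamson. The cost of fairness in binary classification. \emph{FAT*}, 2018.
\bibitem{Song} C.~Song, Y.~Yang, X.~Chang, X.~Lu and Y.~Liu. Surrogate losses for fairness-aware classification: Fisher consistency and calibration. arXiv:2611.01613.
\bibitem{SNJ} T.~Steinke, M.~Nasr and M.~Jagielski. Privacy auditing with one (1) training run. \emph{NeurIPS}, 2023.
\bibitem{TH} C.~Tosh and D.~Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. \emph{ICML}, 2022.
\bibitem{Tsy} A.~B.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{XY} G.~Xue and Y.~Yu. Federated fairness-aware classification under differential privacy. arXiv:2603.24392.
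\bibitem{ZCD} X.~Zeng, G.~Cheng and E.~Dobriban. Minimax optimal fair classification with bounded demographic disparity. arXiv:2403.18216.
\bibitem{ZHB} L.~Zhang, D.~Hsu and S.~Balakrishnan. ShakyPrepend: a multi-group learner with improved sample complexity. arXiv:2603.07319.
\bibitem{Zhao} P.~Zhao, C.~Ma, L.~Shen, S.~Wang and R.~Fan. On theoretical limits of learning with label differential privacy. arXiv:2502.14309.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\Large\bf Supplement}\end{center}

\section{Background}

\subsection{The regret identity}

Conditioning on $X$ gives, up to additive terms that do not depend on $f$,
\[
CS(f;\mathcal D,c)=\EE_X[(c-\eta)\one\{f=1\}],\qquad CS(f;\oD,\oc)=\pi^{-1}\EE_X[\eta(\oc-\oeta)\one\{f=1\}].
\]
Hence $R_{FA}(f)$ equals a constant minus $\EE_X[s^*\one\{f=1\}]$. This proves Theorem~\ref{thm:boc}.

\subsection{Standard facts}

\begin{enumerate}
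\item[(F1)] (\cite{KT}) There is $A=A(d,\nu,L)$ such that, for $0<\epsilon\le1$, every $\epsilon$-separated subset of $\Sigma(\nu,L)$ has at most $\exp(A\epsilon^{-d/\nu})$ elements. Here $\epsilon$-separated means that all pairwise distances in $\|\cdot\|_\infty$ exceed $\epsilon$.
\item[(F2)] (Chernoff) For $0<y\le1$, $\PP(|\hat\pi-\pi|>y\pi)\le2e^{-n\pi y^2/3}$.
\item[(F3)] (\cite[Chapter 2]{Tsy}) For laws $P,Q$ and any event $E$, we have $\mathrm{TV}(P,Q)^2\le\frac12\mathrm{KL}(P,Q)$ and $P(E^c)+Q(E)\ge\frac12e^{-\mathrm{KL}(P,Q)}$. For Bernoulli laws with means $a$ and $a'$, $\mathrm{KL}\le(a-a')^2/(a'(1-a'))$.
\item[(F4)] (\cite{DMNS}) Privacy parameters add when several mechanisms are run on the same data, and post-processing preserves DP. For an $\epsilon_p$-DP mechanism, changing $N$ records changes probabilities by a factor of at most $e^{N\epsilon_p}$.
\end{enumerate}

\subsection{One dictionary for all H\"older classes}

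\begin{lemma}\label{lem:dict}
For each $d$ there is a dictionary such that $K_g(\epsilon)\le A'(d,\nu,L)\,\epsilon^{-d/\nu}$ for all $\nu,L>0$, $g\in\Sigma(\nu,L)$ and $0<\epsilon\le1$.
\end{lemma}

\begin{proof}
Take integers $k\ge0$ and $L',j,m\ge1$. Let $\mathcal U$ be the union of those classes $\Sigma(\nu,L')$, $\nu\in(k,k+1]$, that have no $2^{-j}$-separated subset with more than $2^m$ elements. These classes are nested, since $\|x-x'\|_\infty\le1$ on the cube. So every finite subset of $\mathcal U$ lies in one of them. A maximal $2^{-j}$-separated subset of $\mathcal U$ therefore has at most $2^m$ elements, and it is a $2^{-j}$-net of $\mathcal U$. Put its elements in the dictionary, each with weight $2^{-(k+1)-L'-j-2m}$. The total weight over all $(k,L',j,m)$ is at most $1$.

Given $g\in\Sigma(\nu,L)$ and $\epsilon$, take $k=\lceil\nu\rceil-1$, $L'=\lceil L\rceil$, and $j\ge1$ with $\epsilon/2\le2^{-j}\le\epsilon$. By (F1), $g\in\mathcal U$ for some $m=O(\epsilon^{-d/\nu})$. As $j$ and $\log(2/\epsilon)$ are also $O(\epsilon^{-d/\nu})$, the claim follows.
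\end{proof}

\section{Asymptotic Analysis for the Plug-In Algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:point}]
Let $\hat w=1-\hat\theta(\hoeta-\oc)$, so that $\hat s=\hat\eta\hat w-c$ and $\hat w\le1+|\hat\theta|$. Put $\tilde s=\eta\hat w-c$. Then
\[
|\tilde s-s^*|=\eta\,\big|\hat\theta(\hoeta-\oeta)+(\hat\theta-\theta)(\oeta-\oc)\big|\le|\hat\theta|\eta|\hoeta-\oeta|+|\hat\theta-\theta|\eta .
\]
If $\hat s>0\ge s^*$, then $c/\hat\eta<\hat w$. Thus $\Gamma=c/\hat\eta<\hat w$, and $-\tilde s\le c-\eta\Gamma=\Gamma(\hat\eta-\eta)$. If $\hat s\le0<s^*$, then $\hat w\le\Gamma$. Since $\Gamma\hat\eta\le c$, we get $\tilde s\le\eta\Gamma-c\le\Gamma(\eta-\hat\eta)$. In both cases $|s^*|\le\Gamma|\hat\eta-\eta|+|\tilde s-s^*|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons} and of \eqref{eq:sup}]
When $\hat\pi>0$, Lemma~\ref{lem:point} and \eqref{eq:identity} give
\[
\regret(\hat f)\le(1+|\hat\theta|)\,\EE_X|\hat\eta-\eta|+|\hat\theta|\,\EE_X[\eta|\hoeta-\oeta|]+|\hat\theta-\theta|\,\pi .
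\]
The right side does not involve $c$ or $\oc$, and $\hat\pi\to\pi>0$ in probability. This proves the theorem. If $\hat\pi\ge\pi/2$, then $|\hat\theta|\le2|\theta|$ and $\Gamma\le2W$. Every point of disagreement then has $|s^*|\le2W\epsilon+2|\theta|\overline\epsilon+|\hat\theta-\theta|$, which gives \eqref{eq:sup}.
\end{proof}

\section{Non-Asymptotic Analysis for the Plug-In Algorithm}\label{sec:C}

Sections~\ref{sec:one} and~\ref{sec:all} prove Lemma~\ref{lem:cpe}. Sections~\ref{sec:reg} and~\ref{sec:up} prove the upper bounds, and Section~\ref{sec:low} proves the lower bound.

The estimator is an exponential mechanism \cite{MT} over finite lists of corrections. Building a predictor from such a list, and using privacy to prevent overfitting, are ideas from multicalibration and multi-group learning \cite{HKRR,TH,ZHB}. The argument that privacy implies generalisation goes back to \cite{DFHPRR}; we use it in a sequential form like that of \cite{SNJ}. The merging step is in the spirit of Lepski's method \cite{Lep}. What we add is Step~1 below: appending one correction to a list changes its prior weight by a fixed factor, however long the list is. This lets one draw be accurate at all absolute tolerances.

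\subsection{One relative tolerance}\label{sec:one}

Fix $r\in(0,1]$ and put $\kappa=r/72$. Write $\xi_i=(X_i,I_i,Z_i)$ and $S=(\xi_1,\dots,\xi_n)$, and let $P$ be the law of one record.

A \emph{letter} is a pair $a=(j,g)$, with $j\ge0$ an integer and $g$ in the dictionary. Its weight is $q(a)=2^{-j-2}p(g)$, so $\sum_aq(a)\le\frac12$. For $h:\chi\to[0,1]$, let $h^a(x)$ be the projection of $h(x)$ onto the interval
\[
\big[(1-r)g(x)-2\cdot2^{-j},\ (1+r)g(x)+2\cdot2^{-j}\big].
\]
It lies between $h(x)$ and $g(x)$, and hence in $[0,1]$.

A \emph{word} is a finite, possibly empty, sequence of letters. Its weight $q$ is the product of the weights of its letters, so the weights of all words sum to at most $2$. Each word $\omega$ defines a function, by $h_\emptyset=0$ and $h_{\omega a}=(h_\omega)^a$. Each word $\beta$ also defines a test, by $\phi_\emptyset[h]=0$ and
\[
\phi_{a\beta}[h](x)=\begin{cases}\sign(h^a(x)-h(x))&\text{if }h^a(x)\ne h(x),\\ \phi_\beta[h](x)&\text{otherwise.}\end{cases}
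\]
The value $\phi_\beta[h](x)\in\{-1,0,1\}$ depends on $h$ only through $h(x)$. Put
\[
G(\omega,\beta)=\sum_{i=1}^nI_i\,\phi_\beta[h_\omega](X_i)\,\big(Z_i-h_\omega(X_i)\big),\qquad F(\omega)=\sum_\beta q(\beta)e^{\kappa G(\omega,\beta)}\in[1,2e^{\kappa n}].
\]
The estimator draws a word $\omega$ with probability
\[
\frac{q(\omega)}{N_S\,F(\omega)},\qquad N_S=\sum_{\omega'}\frac{q(\omega')}{F(\omega')},
\]
and returns $h=h_\omega$.

\begin{lemma}\label{lem:one}
This estimator is $(r/18)$-DP. For every integer $j\ge0$,
\[
\EE\exp\Big(\frac{nr}{288}\int\big(|h-g^*|-rg^*-4\cdot2^{-j}\big)_+d\mu\Big)\le2\exp K_{g^*}(2^{-j}),
\]
where the expectation is over the sample and the draw.
\end{lemma}

\begin{proof}
Replacing one record changes each $G(\omega,\beta)$ by at most $2$. So each $F(\omega)$, and also $N_S$, changes by a factor of at most $e^{2\kappa}$. Hence $\omega$ is $4\kappa$-DP, and $4\kappa=r/18$.

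Assume $K_{g^*}(2^{-j})<\infty$. Let $g$ attain the minimum in its definition, and let $a=(j,g)$. Then $\|g-g^*\|_\infty\le2^{-j}$ and $1/q(a)=2\exp K_{g^*}(2^{-j})$. Put
\[
h'=h^a=h_{\omega a},\qquad H=\int|h'-h|\,d\mu .
\]
Everywhere $|h'-g^*|\le rg+3\cdot2^{-j}\le rg^*+4\cdot2^{-j}$, so the integral in the lemma is at most $H$. It suffices to show that $\EE e^{n\kappa H/4}\le1/q(a)$.

For the analysis only, draw a second word $\beta$, given $S$ and $\omega$, with probability $q(\beta)e^{\kappa G(\omega a,\beta)}/F(\omega a)$. This probability also changes by a factor of at most $e^{4\kappa}$ when a record is replaced. So the pair $(\omega,\beta)$ is $8\kappa$-DP. Let
\[
T=G(\omega,a\beta)-G(\omega a,\beta).
\]

\emph{Step 1: $T$ is small.} Since $q(a\beta)=q(a)q(\beta)$ and $\beta\mapsto a\beta$ is injective,
\[
\EE[e^{\kappa T}\mid S,\omega]=\frac{\sum_\beta q(\beta)e^{\kappa G(\omega,a\beta)}}{F(\omega a)}\le\frac{F(\omega)}{q(a)F(\omega a)} .
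\]
Since $q(\omega a)=q(\omega)q(a)$ and $\omega\mapsto\omega a$ is injective, averaging over $\omega$ gives
\begin{equation}\label{eq:step1}
\EE[e^{\kappa T}\mid S]\le\frac1{q(a)^2N_S}\sum_\omega\frac{q(\omega a)}{F(\omega a)}\le\frac1{q(a)^2}.
\end{equation}

\emph{Step 2: the summands of $T$ have a positive mean.} Fix $(\omega,\beta)$. Then $T=\sum_iU(\xi_i)$, where, with all functions evaluated at $X$,
\[
U=I\big\{\phi_{a\beta}[h]\,(Z-h)-\phi_\beta[h']\,(Z-h')\big\},\qquad|U|\le2 .
\]
Where $h'=h$ we have $U=0$. On the set $\Omega=\{h'\ne h\}$, put
\[
\sigma=\sign(h'-h),\qquad\tau=1-\sigma\phi_\beta[h']\ge0,\qquad\gamma=\sigma(g^*-h').
\]
On $\Omega$ we then have $U=I\{|h'-h|+\tau\sigma(Z-h')\}$. There, $h'$ is the lower endpoint of the interval of $a$ if $\sigma=1$, and the upper endpoint if $\sigma=-1$. In either case
\[
\gamma\ge rg+2^{-j}\ge rg^* .
\]
It follows that, on $\Omega$,
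\[
\EE[\,|Z-h'|\mid X,I=1]\le2g^*(1-g^*)+\gamma\le3\gamma/r .
\]
Therefore
\begin{equation}\label{eq:drift}
\EE_PU=H+\int_\Omega\tau\gamma\,d\mu\ge H,\qquad\EE_P|U|\le H+\frac3r\int_\Omega\tau\gamma\,d\mu\le\frac3r\,\EE_PU .
\end{equation}

\emph{Step 3: the mean stays positive after conditioning on $(\omega,\beta)$.} Let $Q$ be any law with $e^{-8\kappa}\le dQ/dP\le e^{8\kappa}$. As $\kappa\le1/72$, we have $|dQ/dP-1|\le9\kappa$. Hence
\[
\EE_QU\ge\EE_PU-9\kappa\,\EE_P|U|,\qquad\EE_QU^2\le2(1+9\kappa)\,\EE_P|U|\le3\,\EE_P|U| .
\]
Use $e^{-y}\le1-y+y^2$ for $|y|\le1$, then \eqref{eq:drift} and $36\kappa/r=\frac12$. This gives
\begin{equation}\label{eq:tilt}
\EE_Qe^{-\kappa U}\le1-\kappa\,\EE_PU+12\kappa^2\,\EE_P|U|\le1-\tfrac\kappa2\,\EE_PU\le e^{-\kappa H/2}.
\end{equation}
Let $\Lambda(S)>0$ be the probability of drawing the fixed pair $(\omega,\beta)$ given $S$. By Bayes' rule, the conditional law of $\xi_i$ given this pair and $\xi_1,\dots,\xi_{i-1}$ has $P$-density
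\[
\xi\mapsto\frac{\int\Lambda(\xi_1,\dots,\xi_{i-1},\xi,\xi_{i+1},\dots,\xi_n)\,dP(\xi_{i+1})\cdots dP(\xi_n)}{\int\Lambda(\xi_1,\dots,\xi_n)\,dP(\xi_i)\cdots dP(\xi_n)} .
\]
This lies in $[e^{-8\kappa},e^{8\kappa}]$ because the pair is $8\kappa$-DP. Applying \eqref{eq:tilt} for $i=n,n-1,\dots,1$ yields
\begin{equation}\label{eq:step3}
\EE[e^{-\kappa T}\mid\omega,\beta]\le e^{-n\kappa H/2}.
\end{equation}

Finally, $H$ is a function of $\omega$. By Cauchy--Schwarz, \eqref{eq:step1} and \eqref{eq:step3},
\[
\EE e^{n\kappa H/4}\le\big(\EE e^{\kappa T}\big)^{1/2}\big(\EE e^{-\kappa T+n\kappa H/2}\big)^{1/2}\le1/q(a).\qedhere
\]
\end{proof}

\subsection{All relative tolerances: proof of Lemma~\ref{lem:cpe}}\label{sec:all}

\emph{The estimator.} Let $r_k=2^{-k}$. Let $k_0$ be the least integer $k\ge2$ with $r_k\le\epsilon_p$, so that $1/r_{k_0}\le4/\epsilon_p$. Let $k_1=\max\{k_0,\lceil\log_2n\rceil\}$. For $k_0\le k\le k_1$, run the estimator of Section~\ref{sec:one} on $S$ with $r=r_k$ and fresh randomness, and call its output $h_k$.

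Set $\hat g_{k_0}=h_{k_0}$. Let $\hat g_{k+1}$ be the pointwise projection of $h_{k+1}$ onto
\[
J_k=\Big[\frac{\hat g_k}{1+r_k},\ \frac{\hat g_k}{1-r_k}\Big].
\]
It lies between $h_{k+1}$ and $\hat g_k$, and hence in $[0,1]$. Return $\hat g=\hat g_{k_1}$. By (F4), the total privacy parameter is at most $\sum_{k\ge k_0}r_k/18\le\epsilon_p$.

\emph{A pointwise bound.} Put
\[
E_k=(|h_k-g^*|-r_kg^*)_+,\qquad D_k=(|\hat g_k-g^*|-r_kg^*)_+ .
\]
Considering the two sides of $J_k$ separately shows that $\dist(g^*,J_k)\le D_k/(1-r_k)$. The point $\hat g_{k+1}$ lies between $h_{k+1}$ and the projection of $g^*$ onto $J_k$. So $|\hat g_{k+1}-g^*|\le\max\{|h_{k+1}-g^*|,\dist(g^*,J_k)\}$, and
\[
D_{k+1}\le\max\{E_{k+1},\,D_k/(1-r_k)\}.
\]
Since $\prod_{k\ge2}(1-r_k)\ge\frac12$, we obtain $D_k\le2\max_{k_0\le i\le k}E_i$.

Next, $\sum_{i\ge k}r_i\le2r_k\le\frac12$. The definition of the intervals $J_i$ thus gives $(1-2r_k)\hat g_k\le\hat g\le\hat g_k/(1-2r_k)$, and so $|\hat g-\hat g_k|\le4r_k\hat g_k$. Also $\hat g_k\le\frac54g^*+D_k$. Altogether,
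\[
|\hat g-g^*|\le r_kg^*+D_k+4r_k\hat g_k\le6r_kg^*+2D_k .
\]
Hence, for all $j\ge0$ and $k_0\le k\le k_1$,
\begin{equation}\label{eq:merge}
\big(|\hat g-g^*|-6r_kg^*-16\cdot2^{-j}\big)_+\le4\sum_{i=k_0}^k\big(E_i-4\cdot2^{-j}\big)_+ .
\end{equation}

\emph{The good event.} Write $K_j=K_{g^*}(2^{-j})\ge(j+1)\log2$. Apply Markov's inequality to Lemma~\ref{lem:one} for each pair $(i,j)$, with failure probability $2^{-(i-k_0+1)}2^{-j-1}\delta$. With probability at least $1-\delta$, for all $k_0\le i\le k_1$ and $j\ge0$,
\begin{equation}\label{eq:good}
\int(E_i-4\cdot2^{-j})_+\,d\mu\le\frac{288}{nr_i}\Big(3K_j+(i-k_0+1)\log2+\log\frac1\delta\Big).
\end{equation}

Given $0<\epsilon\le r\le1$, choose $j$ and $k'$ with $\epsilon/32<2^{-j}\le\epsilon/16$ and $r/12<2^{-k'}\le r/6$. Then $3\le k'\le j$. If $k'>k_1$, then $nr<12$. The lemma is then trivial for $C$ large, as its left side is at most $1$. Otherwise take $k=\max\{k_0,k'\}$. For $i\le k$ we have $(i-k_0+1)\log2\le j\log2\le K_j$. Moreover,
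\[
\sum_{i=k_0}^k\frac1{r_i}\le\frac2{r_k}\le\frac{24}r+\frac8{\epsilon_p},\qquad K_j\le K_{g^*}(\epsilon/32).
\]
As $6r_k\le r$ and $16\cdot2^{-j}\le\epsilon$, the lemma follows from \eqref{eq:merge} and \eqref{eq:good}. \qed

\subsection{Proof of Theorem~\ref{thm:regret}}\label{sec:reg}

For later use, we allow any $\epsilon_p\in(0,1]$ in the construction of $\hoeta$. Work on the intersection of the two events of Lemma~\ref{lem:cpe}, each with failure probability $\delta/4$, and the event $(\hat\pi-\pi)^2\le3\pi\ell/n$. The last one fails with probability at most $\delta/2$, by (F2). None of these events depends on $\lambda$, $c$, $\oc$ or $r$. Since $n\pi\ge12\ell$, we have $\hat\pi\ge\pi/2$. Therefore
\[
|\hat\theta|\le2|\theta|,\qquad\Gamma\le2W,\qquad(\hat\theta-\theta)^2\pi\le4\theta^2(\hat\pi-\pi)^2/\pi\le12\theta^2\ell/n .
\]
We bound the three terms of Lemma~\ref{lem:point} in turn.

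Let $\Delta=|\hat\eta-\eta|$ and $R_1=(\Delta-r\eta-r/W)_+$. Since $\Gamma\eta\le\Gamma\hat\eta+\Gamma\Delta\le1+\Gamma\Delta$,
\[
\Gamma\Delta\le\Gamma R_1+r\Gamma\eta+r\Gamma/W\le2WR_1+3r+r\Gamma\Delta .
\]
As $r\le\frac12$, the first term satisfies $\Gamma\Delta\le6r+4WR_1$.

If $|\theta|\le r$, put $R_2=0$. Otherwise put $\overline r=r/|\theta|$ and $R_2=(|\hoeta-\oeta|-\overline r\,\oeta-\overline r)_+$. In both cases the second term is at most $4r+2|\theta|\eta R_2$.

The third term is at most $r+(\hat\theta-\theta)^2\eta/(4r)$, because $y\le r+y^2/(4r)$ and $\eta^2\le\eta$.

So wherever $\hat f\ne f^*$, we have $|s^*|\le11r+R$, with
\[
R=4WR_1+2|\theta|\eta R_2+(\hat\theta-\theta)^2\eta/(4r).
\]
If in addition $|s^*|>22r$, then $|s^*|\le2R$. By \eqref{eq:identity},
\begin{equation}\label{eq:transfer}
\regret(\hat f)\le\Phi(22r)+8W\,\EE_XR_1+4|\theta|\,\EE_X[\eta R_2]+\frac{6\theta^2\ell}{nr}.
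\end{equation}
Taking the maximum with $u$ does not increase the error of $\hat\eta$, and $r/W\le r$. For $\hoeta$, the measure $\mu$ has density $\eta$ with respect to the law of $X$. Lemma~\ref{lem:cpe} therefore gives
\begin{align}
\EE_XR_1&\le\frac{2C}{nr}\Big(K_\eta\Big(\frac r{32W}\Big)+\ell\Big),\label{eq:R1}\\
\EE_X[\eta R_2]&\le\frac Cn\Big(\frac{|\theta|}r+\frac1{\epsilon_p}\Big)\Big(K_{\oeta}\Big(\frac r{32|\theta|}\Big)+\ell\Big)\one\{|\theta|>r\}.\label{eq:R2}
\end{align}
With $\epsilon_p=1$, substituting these into \eqref{eq:transfer} gives \eqref{eq:regret}. \qed

\subsection{The upper bound in Theorem~\ref{thm:main}}\label{sec:up}

Use the dictionary of Lemma~\ref{lem:dict}, and let $t\le1$. Take $r=c_1\rho$, where $c_1>0$ satisfies $22c_1\le c/4$ and $C_0(22c_1)^{1+\alpha}\le\frac12$. By H2, $\Phi(22r)\le t/2$. By H3, $|\theta|\le|\lambda|/\pi_0$ and $W\le V/\pi_0$. By H1 and Lemma~\ref{lem:dict}, the bracket in \eqref{eq:regret} is at most a constant times
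\[
V(V/\rho)^{d/\nu}+\lambda^2(|\lambda|/\rho)^{d/\onu}+(1+\lambda^2)\log(1/\delta).
\]
Since $\rho t=\rho^{2+\alpha}$, the second term of \eqref{eq:regret} is at most $t/2$ once $n$ is a large enough multiple of \eqref{eq:main}. Such an $n$ also satisfies $n\pi\ge12\ell$. \qed

\subsection{The lower bound in Theorem~\ref{thm:main}}\label{sec:low}

We use Assouad's method with smooth bumps, as in \cite{AT}. We pair the bumps so that $\pi$, and with it the decision boundary in the $(\oeta,\eta)$-plane, is the same for all hypotheses.

Let $M_0=\min\{C_0,\frac12\}$ and $b=\min\{\oc,1-\oc\}$. Define $r$ and $M$ by
\[
M=M_0r^\alpha,\qquad rM=16t .
\]
Then $r\asymp\rho$ and $M\asymp\rho^\alpha$. Choose $t_0\le1$ so small that $r\le\frac12\min\{c,1-c\}$ for $t\le t_0$.

\paragraph{The common construction.}
Take an amplitude $\Delta\in(0,1]$ and $\nu'\in\{\nu,\onu\}$. Let $m=\lceil\Delta^{-1/\nu'}\rceil$. Split $[0,\frac13]^d$ into $(2m)^d$ cubes of side $1/(6m)$, and group them into $D$ pairs. Then $D\ge m^d\ge\Delta^{-d/\nu'}$.

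Fix a smooth $\psi:\RR^d\to[0,1]$ with compact support in $(0,1)^d$ that equals $1$ on $[\frac14,\frac34]^d$. Let $\psi_{j,1}$ and $\psi_{j,2}$ be its rescaled copies on the two cubes of pair $j$. We call the rescaled copies of $[\frac14,\frac34]^d$ \emph{plateaus}. For $\sigma\in\{-1,1\}^D$ put
\[
B_\sigma=\sum_{j=1}^D\sigma_j(\psi_{j,1}-\psi_{j,2}).
\]
The derivatives of $\Delta B_\sigma$ of order $i$ are $O(\Delta m^i)$, and $\Delta m^{\nu'}\le2^{\nu'}$. So its derivative bounds and its H\"older constant of order $\nu'$ are bounded in terms of $d$ and $\nu'$ alone. Also fix a smooth $\zeta:[0,1]^d\to[0,1]$ that equals $1$ for $x_1\le\frac13$ and $0$ for $x_1\ge\frac23$.

The law of $X$ does not depend on $\sigma$. It puts mass $M/(2D)$ on each plateau, and mass $1-M$ on the slab $\{x_1\ge\frac23\}$. Given $X$, the variables $Y$ and $\oY$ are independent, and equal $1$ with the probabilities $\eta(X)$ and $\oeta(X)$ given below. H1 will hold for a suitable $L_0(d,\nu,\onu)$ once we check that both functions take values in $[0,1]$.

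\paragraph{Family I: the label is hard to learn.}
Let
\[
w=\min\{1+b|\lambda|,\,c/(2u)\},\qquad v=c/w,\qquad\Delta=r/w,\qquad\nu'=\nu .
\]
Then $w\ge1$, $w\asymp V$ and $2u\le v\le c$. Set
\[
\eta=\zeta v+(1-\zeta)\,c/2+\Delta B_\sigma .
\]
Since $\Delta\le v/2$ and $\Delta\le(1-c)/2$, we have $u\le v/2\le\eta\le(1+c)/2$. By the pairing,
\[
\pi=Mv+(1-M)c/2\in[c/4,c]
\]
for every $\sigma$. Let $z=\oc-\pi(w-1)/\lambda$, with $z=\oc$ if $\lambda=0$. Then $|z-\oc|\le b$, so $z\in[0,1]$, and $1-\theta(z-\oc)=w$. Set $\oeta=\zeta z+(1-\zeta)\oc$. On the plateaus, $s^*=w\eta-c=rB_\sigma$. On the slab, $s^*=-c/2$. By (F3), the divergence between the Bernoulli laws with means $v\pm\Delta$, in either order, is at most
\[
\varkappa=\frac{16\Delta^2}{v(1-c)}=\frac{16r^2}{wc(1-c)} .
\]

\paragraph{Family II: the sensitive attribute is hard to learn.}
Suppose that $|\lambda|\ge2r/b$. Let $\eta=\zeta c+(1-\zeta)c/2$, so that $\eta\ge u$ and $\pi\in[c/2,c]$. Let
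\[
\Delta=\frac{r\pi}{c|\lambda|}\le\frac r{|\lambda|}\le\frac b2,\qquad\nu'=\onu,\qquad\oeta=\oc-\sign(\lambda)\,\Delta B_\sigma\in\Big[\frac b2,1-\frac b2\Big].
\]
Again $s^*=rB_\sigma$ on the plateaus and $s^*=-c/2$ on the slab. The divergence between the Bernoulli laws with means $\oc\pm\Delta$ is at most
\[
\varkappa=16\Delta^2/b\le16r^2/(b\lambda^2).
\]

In both families, $|s^*|=r$ with probability $M\le C_0r^\alpha$, and $|s^*|=c/2$ otherwise. So H2 holds, and all these laws $\PP_\sigma$ belong to $\mathcal P(\lambda,u)$.

\paragraph{Reduction to testing.}
Consider a learner with regret at most $t$ with probability at least $1-\delta$ on one of the two families. On the plateaus of pair $j$, the BOCs for $\sigma_j=1$ and $\sigma_j=-1$ are opposite. Let $\hat\sigma_j$ be the sign whose BOC agrees with the learner's output on at least half of the mass of these plateaus, with ties broken in favour of $1$. Let $Q_\sigma$ be the law of $\hat\sigma$ under $\PP_\sigma$.

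\begin{lemma}\label{lem:test}
(i) Some $\sigma,\sigma'$ that differ in one coordinate satisfy $\mathrm{TV}(Q_\sigma,Q_{\sigma'})\ge\frac12$.

(ii) The event $E=\{\sum_j\hat\sigma_j>0\}$ satisfies $Q_{(1,\dots,1)}(E)\ge1-\delta$ and $Q_{(-1,\dots,-1)}(E)\le\delta$.
\end{lemma}

\begin{proof}
Let $d_H$ be the Hamming distance. By \eqref{eq:identity}, the regret is at least $\frac{rM}{2D}d_H(\hat\sigma,\sigma)$. As $t=rM/16$, we have $d_H(\hat\sigma,\sigma)\le D/8$ with probability at least $1-\delta$. This gives (ii). It also gives $\EE_\sigma d_H(\hat\sigma,\sigma)\le D/8+\delta D\le D/4$ for every $\sigma$. If $\sigma$ and $\sigma'$ differ only in coordinate $j$, then
\[
Q_\sigma(\hat\sigma_j\ne\sigma_j)+Q_{\sigma'}(\hat\sigma_j\ne\sigma'_j)\ge1-\mathrm{TV}(Q_\sigma,Q_{\sigma'}).
\]
Summing over $j$ and averaging over $\sigma$ gives $D/2\ge D(1-\max\mathrm{TV})$, which is (i).
\end{proof}

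The divergence between the laws of the sample under $\sigma$ and $\sigma'$ is at most $n\varkappa M\,d_H(\sigma,\sigma')/D$. By data processing, the same bound holds for $Q_\sigma$ and $Q_{\sigma'}$. So (F3) and Lemma~\ref{lem:test} give
\[
\frac{n\varkappa M}{D}\ge\frac12,\qquad n\varkappa M\ge\log\frac1{4\delta}\ge\frac13\log\frac1\delta ,
\]
where the last step uses $\delta\le\frac18$. For the two families, this reads
\[
n\gtrsim\frac{V}{\rho^{2+\alpha}}\Big[\Big(\frac V\rho\Big)^{d/\nu}+\log\frac1\delta\Big],\qquad
n\gtrsim\frac{\lambda^2}{\rho^{2+\alpha}}\Big[\Big(\frac{|\lambda|}\rho\Big)^{d/\onu}+\log\frac1\delta\Big].
\]
The first bound always holds, and the second holds when $|\lambda|\ge2r/b$. If $|\lambda|<2r/b$, then $|\lambda|$ and $|\lambda|/\rho$ are bounded, and the second bound follows from the first. Adding the two and using $V\ge1$ completes the proof of Theorem~\ref{thm:main}. \qed

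\medskip
\noindent\emph{Remark.} The proof uses only the masses of the plateaus and of the slab. In each of them we may pick a cube whose volume is $6^{-d}$ times its mass, and let $X$ be uniform on the union of these cubes. For fixed $u>0$, the densities of $X$ and of $X$ given $Y$ are then bounded above and below on this compact set, uniformly in $t$ and $\lambda$. Also $\PP(s^*(X)=0)=0$. So Assumptions~1 and~3 of \cite{KRJE} hold.

\subsection{Demographic Parity}\label{sec:dpar}

Here $\oD$ is the law of $(X,\oY)$ and $\oeta(x)=\PP(\oY=1\mid X=x)$. Identity \eqref{eq:identity} holds with $s^*=\eta-c-\lambda(\oeta-\oc)$, and the plug-in rule uses $\hat s=\hat\eta-c-\lambda(\hoeta-\oc)$. Apply Lemma~\ref{lem:cpe} with $I=1$ for both CPEs. Define $R_1$ and $R_2$ as in Section~\ref{sec:reg}, with $W=1$ and $\theta=\lambda$. Wherever $\hat f\ne f^*$,
\[
|s^*|\le|\hat s-s^*|\le4r+R_1+|\lambda|R_2 .
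\]
The arguments of Sections~\ref{sec:reg} and~\ref{sec:up} then give the upper bound of Theorem~\ref{thm:main} with $V=1$. For the lower bound, use Family~I with $w=1$ and $z=\oc$, and Family~II with $\Delta=r/|\lambda|$. In both, $s^*=rB_\sigma$ on the plateaus and $s^*=-c/2$ on the slab, so Section~\ref{sec:low} applies unchanged.

\section{Fairness under Differential Privacy}

\subsection{Upper bounds in Theorem~\ref{thm:dp}}

The estimates $\hat\pi$ and $\hat\eta$ do not use the sensitive attribute, and $\hoeta$ is $\epsilon_p$-DP. Every classifier in the family is a function of these three objects, so the privacy claim follows from (F4). The regret bound in (a) follows by substituting \eqref{eq:R1} and \eqref{eq:R2} into \eqref{eq:transfer}.

Take $r=c_1\rho$ as in Section~\ref{sec:up}. By Lemma~\ref{lem:dict} and H3, the additional term in (a) is at most a constant times
\[
\frac{|\lambda|}{n\epsilon_p}\Big[\Big(\frac{|\lambda|}\rho\Big)^{d/\onu}+\log\frac1\delta\Big].
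\]
This term and the second term of \eqref{eq:regret} are each at most $t/4$ once $n$ is a large enough multiple of the right side of \eqref{eq:dp}. If $|\lambda|\le c'\rho$ with $c'=\pi_0c_1$, then $|\theta|\le r$ and the additional term vanishes.

\subsection{Lower bound in Theorem~\ref{thm:dp}}

Clearly $n^*_{\rm priv}\ge n^*$. Take $r$ and $M$ as in Section~\ref{sec:low}, and define the constant $C'$ by $C'\rho=2r/b$. For $|\lambda|\ge C'\rho$ we use Family~II, with a coupling argument in the manner of \cite{ASZ}.

Couple samples $S\sim\PP_\sigma^n$ and $S'\sim\PP_{\sigma'}^n$ so that all features and labels agree, and each pair of sensitive attributes is maximally coupled. The number $N$ of sensitive attributes that differ has mean
\[
\EE N=2n\Delta M\,d_H(\sigma,\sigma')/D .
\]
For a private learner and an event for $\hat\sigma$, let $a(S)$ be the probability of that event given $S$. Changing the attributes one at a time gives $a(S')\ge e^{-\epsilon_pN}a(S)$.

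This implies $a(S)-a(S')\le\epsilon_pN$, so $\mathrm{TV}(Q_\sigma,Q_{\sigma'})\le\epsilon_p\EE N$. Lemma~\ref{lem:test}(i) then yields
\[
4n\epsilon_p\Delta M\ge D .
\]
Now take $\sigma=(1,\dots,1)$, $\sigma'=-\sigma$ and the event of Lemma~\ref{lem:test}(ii). By Markov's inequality, $N\le2\EE N$ with probability at least $\frac12$. Therefore
\[
\delta\ge\EE a(S')\ge e^{-2\epsilon_p\EE N}\big(\EE a(S)-\tfrac12\big)\ge\tfrac14e^{-4n\epsilon_p\Delta M},
\]
and $4n\epsilon_p\Delta M\ge\frac13\log(1/\delta)$. Finally, $\Delta M\le16t/|\lambda|$ and $D\ge(|\lambda|/r)^{d/\onu}$. The two bounds together give
\[
n\gtrsim\frac{|\lambda|}{\epsilon_p\,t}\Big[\Big(\frac{|\lambda|}\rho\Big)^{d/\onu}+\log\frac1\delta\Big],
\]
which completes the proof. \qed

\end{document}
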